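# Four Regimes for Learning a Fear Model in a Known MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic fear trains a classifier to recognize dangerous states and uses it as a penalty. Its original analysis asserts that $T$ labels lead to a loss of order $\mathrm{VC}/T$. We determine exactly which classes allow a $1/T$ loss when the agent gathers its labels by acting. We assume a known finite MDP and noise-free binary labels from a known class, and we take the worst case over MDPs. Every class with at least two members then has minimax regret $\Theta(1)$, $\Theta(\log T)$, $\sqrt T$ up to a power of $\log^*T$, or $\Theta(T)$. Three finite patterns decide which, and the $1/T$ loss is attainable precisely in the first two regimes. A class of VC dimension one has loss $\Theta(1/\sqrt T)$, and a class of VC dimension two has constant loss. The iterated logarithm is necessary: some class has regret that is sublinear but $\Omega(\sqrt{T\log^*T})$.

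## 1 Introduction

A robot that learns where danger lies usually does so by going there. Its policy determines which states get labeled, and the labels determine its next policy. Guarantees from supervised learning do not account for this loop. *Which kinds of danger can an agent learn to avoid, and at what cost?*

Lipton et al. [1] proposed *intrinsic fear*, which subtracts the output of a learned danger classifier from the reward. Their Theorem 2, when planning uses the true discount, bounds the resulting loss by $O(\lambda(\mathrm{VC}(\mathcal F)+\log\frac1\delta)/T)$. Here $\lambda$ is the penalty, $\mathcal F$ the class and $T$ the number of labels. The proof assumes that the labels come from the visitation distribution of the final policy. It then applies the same error bound to states that the optimal policy visits.

**In this paper**, we let the agent gather labels with any policies it likes, and we find the best guarantee for every class. The dynamics and rewards are known, the labels are binary and noise-free, and the true danger set lies in the class. Rates are worst-case over finite MDPs of any size. They depend on which of three patterns, defined in Section 2, occur at unbounded sizes.

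| Case | Patterns | Regret | Final loss | Example |
|---|---|---|---|---|
| 1 | semi-ladders bounded | $\Theta(1)$ | $\Theta(1/T)$ | at most $m$ dangerous states |
| 2 | only semi-ladders unbounded | $\Theta(\log T)$ | $\Theta(1/T)$ | one unknown cliff |
| 3 | trees unbounded, tightropes bounded | $T^{1/2}(\log^*T)^{O(1)}$ | $T^{-1/2}(\log^*T)^{O(1)}$ | a branch of a binary tree |
| 4 | tightropes unbounded | $\Theta(T)$ | $\Theta(1)$ | two unknown cliffs |

The classification has three consequences. First, no method of gathering labels by acting yields the bound of [1] for all VC classes, since it fails already in VC dimension one. Second, there are large gaps: no class has regret of order $T^{1/3}$, $T^{2/3}$ or even $\sqrt{T\log\log T}$. Third, the slack in Case 3 cannot be removed. The branch class has regret $\Theta(\sqrt T)$, while another class in that case has regret $\Omega(\sqrt{T\log^*T})$.

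## 2 Learning a fear model

A *model* is a subset of a set $\mathcal X$, namely the states it calls dangerous. Fix a class $\mathcal F$ of at least two models, a discount $\gamma\in(0,1)$ and a fear factor $\lambda>0$. We assume that two states $s_0,z\in\mathcal X$ lie in no model, adding them if necessary.

Let $M$ be a finite MDP with states $S\subseteq\mathcal X$, a start distribution and rewards in $[0,1]$. For a stationary policy $\pi$, let $\omega^\pi$ be its normalized discounted state distribution and $r(\pi)\in[0,1]$ its normalized discounted reward. Its return under $F$ is
$$\eta_F(\pi)=r(\pi)-\lambda\,\omega^\pi(F).$$

The agent knows $M$ and $\mathcal F$, but not the true model $F^*\in\mathcal F$. In episode $t\le T$ it picks $\pi_t$ and receives a state drawn from $\omega^{\pi_t}$, with its label. Finally it outputs a policy.

The *loss* of $\pi$ is $\max_{\pi'}\eta_{F^*}(\pi')-\eta_{F^*}(\pi)$. The *regret* is the total loss of $\pi_1,\dots,\pi_T$. Applying $\sup_M\inf_{\text{agent}}\sup_{F^*}\mathbb E$ to the regret and to the output's loss defines $\mathrm{Reg}_T$ and $\mathrm{Loss}_T$. Implied constants may depend on $\mathcal F,\gamma,\lambda$, but never on $M$.

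Put $t_0=1$ and $t_{j+1}=2^{t_j}$. Then $\log^*T$ is the least $j$ with $t_j\ge T$.

**Definition.** All models below belong to $\mathcal F$.

- A *semi-ladder* of length $n$ is a sequence $(F_i,x_i)_{i\le n}$ with $x_i\notin F_i$, and $x_i\in F_j$ for all $j>i$.
- A *tightrope* is a semi-ladder with further states $y_i$ such that $y_i\notin F_i$, and $y_i\in F_j$ for all $j<i$.
- A *tree* of depth $h$ has a model $F_w$ for each $w\in\{0,1\}^h$ and a state $x_u$ for each nonempty string $u$ of length at most $h$. We require $x_u\in F_w$ exactly when $u$ is a prefix of $w$.

Deep trees contain long semi-ladders: take $x_{1^i}$ and a leaf extending $1^{i-1}0$. Hence every class belongs to exactly one of the four cases.

Let $k$ be the maximum length of a tightrope. A *co-matching* consists of models $F_i$ and states $z_i$ with $z_i\in F_j$ exactly when $i\ne j$. It is a tightrope with $x_i=y_i=z_i$, so **every co-matching has size at most $k$**.

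For the upper bounds, fix $M$ and restrict the models to $S$, so that $\mathcal F$ is finite. Rescale returns to $[0,1]$ by $\eta\mapsto(\eta+\lambda)/(1+\lambda)$. Let $\pi_F$ be an optimal policy for $F$, with rescaled value $v(F)$ and state distribution $\omega_F$. Write $v^*=v(F^*)$.

To *play $F$* is to use $\pi_F$. A *surprise* is a sampled state in $F^*\setminus F$. With
$$d(F,G)=\omega_F(G\setminus F),$$
a surprise has probability $d(F,F^*)$. Since $\omega_F(F^*)\le\omega_F(F)+d(F,F^*)$,
$$\text{the true rescaled return of }\pi_F\text{ is at least }v(F)-d(F,F^*).\tag{1}$$

A *test* of level $\ell$ and length $n$ is a procedure that plays only models with $v(F)\ge\ell$. It either *completes* $n$ episodes or *rejects* earlier, and it may reject only if $v^*<\ell$. The following algorithm uses tests to search for $v^*$.

> **Algorithm 1: Searching for an attainable return**
>
> **Input:** $\Delta\ge1$ and $b\in\{2,4\}$. Set $u=1$ and $j=0$. Repeat, stopping as soon as $T$ episodes have been played:
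> 1. Run a fresh test of level $u-\Delta2^{-j}$ and length $b^j$.
> 2. If it completes, increase $j$ by one.
> 3. If it rejects, decrease $u$ by $\Delta2^{-j}$, then decrease $j$ by one.

## 3 Analysis

Throughout this section $k$ is finite. We first show that good tests suffice, and then construct them.

**Lemma 1.** Let $J=\lfloor\log_bT\rfloor+1$ and $c_j=\Delta(b/2)^j$. Suppose that for each $j\le J$, every test of length $b^j$ has at most $c_j$ expected surprises. Then Algorithm 1 has expected rescaled regret at most $74\sum_{j\le J}c_j$.

*Proof.* Write $\Delta_j=\Delta2^{-j}$. The slack $\sigma=u-v^*$ is nonnegative and never increases. A test with $j=0$ has level at most $0$ and cannot reject. Reaching index $j\ge1$ requires completing $b^{j-1}$ episodes. Thus $0\le j\le J$ throughout.

Charge $\tau(\Delta_j-\sigma)+c_j$ to a test of index $j$ that plays $\tau$ episodes. By (1), the expected total charge bounds the expected regret. Each charge is at most $2c_j$.

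Pair each rejection at index $j+1$ with the latest completion at index $j$. No completion is used twice. A completion at index $j$ and its partner, if any, are charged at most
$$2c_j-b^j\sigma+2c_{j+1}\le b^j(6\Delta_j-\sigma).$$
This is at most $6c_j$, and it is positive only if $\sigma<6\Delta_j$. Between two completions at index $j$, a rejection lowers $\sigma$ by $\Delta_j/2$. So at most $12$ completions at index $j$ contribute positively. A final interrupted test adds at most $2c_J$. ∎

### Classes without deep trees

For $\mathcal B\subseteq\mathcal F$, write $\mathcal B_x=\{F\in\mathcal B:x\in F\}$. Define $\rho(\emptyset)=0$ and otherwise
$$\rho(\mathcal B)=1+\min_{F\in\mathcal B}\ \max_{x\in S\setminus F}\rho(\mathcal B_x),$$
where an empty maximum is $0$. Let $\rho^*(\mathcal B)$ be the maximum of $\rho$ over subfamilies of $\mathcal B$.

The *rank test* starts with $\mathcal B=\{F:v(F)\ge\ell\}$. It plays a model attaining the minimum above until a surprise $x$ occurs, replaces $\mathcal B$ by $\mathcal B_x$, and repeats. It rejects when $\mathcal B$ is empty. It never removes $F^*$, so it is a valid test, and it has at most $\rho^*(\mathcal F)$ surprises.

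We use the Ramsey theorem for plane binary trees [2], applied once to each of the two shapes on three leaves:

> For all $h$ and $c$ there is $H$ with the following property. Color the triples of leaves of the complete binary tree of depth $H$ with $c$ colors. Then some $2^h$ leaves span a subdivided complete binary tree of depth $h$ in which a triple's color depends only on whether its outlier lies to the left or to the right.

The *outlier* is the leaf that separates first from the other two.

**Lemma 2.** If trees and tightropes are bounded, then $\rho^*(\mathcal F)$ is bounded independently of $S$.

*Proof.* Induction on $\rho(\mathcal A)$, using a minimizing model of $\mathcal A$, gives $\rho(\mathcal A\cup\mathcal B)\le\rho(\mathcal A)+\rho^*(\mathcal B)$. Hence $\rho^*$ is subadditive under unions.

A *weak tree* is defined like a tree, except that for a bit $a$, the label of $x_{ua}$ under $F_w$ is prescribed only when $w$ extends $u$. We show by induction that $\rho^*(\mathcal B)\ge(k+1)^H$ gives a weak tree of depth $H$ in $\mathcal B$. The case $H=0$ is trivial.

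Let $s=(k+1)^{H-1}$, and pass to a subfamily with $\rho(\mathcal B)\ge ks+1$. No member of $\mathcal B$ contains all of $\{x:\rho(\mathcal B_x)\ge ks\}$. Take a minimal subset $Z$ of these states that no member contains. Minimality gives a co-matching, so $1\le|Z|\le k$.

Suppose that each pair in $Z$ can be ordered $(x,y)$ so that $\rho^*(\mathcal B_x\setminus\mathcal B_y)<s$. The resulting tournament has a Hamiltonian path $z_1,\dots,z_m$. Since no member contains $Z$,
$$\mathcal B_{z_1}\subseteq\bigcup_{i<m}(\mathcal B_{z_i}\setminus\mathcal B_{z_{i+1}}).$$
This gives $\rho(\mathcal B_{z_1})<ks$, a contradiction. So for some $x,y$, both $\mathcal B_x\setminus\mathcal B_y$ and $\mathcal B_y\setminus\mathcal B_x$ have $\rho^*\ge s$. Join their weak trees, with $x$ and $y$ at the children of the root.

Now take a very deep weak tree, and let $h\ge k+2$. If a triple has outlier $w$ and its other two leaves separate at $u$, color it by the labels of $x_{u0}$ and $x_{u1}$ under $F_w$. Pass to a homogeneous subtree of depth $h$, keeping the two states of each branching node. This is again a weak tree. If both remaining colors are (safe, safe), it is a tree.

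Otherwise, up to reflection, there is a bit $a$ such that $x_{ua}\in F_w$ whenever $w$ lies to the left of the subtree at $u$. For $i<h$ put $u_i=1^{i-1}0$. Choose the model $F_i$ of a leaf extending $u_i(1-a)$, and take $x_i=x_{1^i}$ and $y_i=x_{u_ia}$. This is a tightrope of length $h-1>k$, which is impossible. Thus unbounded $\rho^*$ would give unbounded trees. ∎

### Classes without long tightropes

Let $\alpha(\varepsilon)$ be the largest size of a family in which $d(F,G)>\varepsilon$ for all ordered pairs of distinct members. The next bound is the main step toward the gap above $\sqrt T$.

**Lemma 3.** If $t_j>k(j+1)^{k-1}/\varepsilon$, then
$$\log_2\alpha(\varepsilon)\le(4+k^2j)\,k(j+1)^{k-1}/\varepsilon.$$

*Proof.* A *split* of a nonempty family $\mathcal V$ consists of a list $B$ of its members and a nonempty remainder $\mathcal V'\subseteq\mathcal V$. We require that every entry of $B$ omit some state of $\bigcap\mathcal V'$. The list may be empty or contain repetitions.

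For a state $y\notin\bigcap\mathcal V'$, let $N(y)$ count the entries containing $y$. Let $a(y)\le k$ be the maximum length of a tightrope whose models are such entries and whose states $x_i$ lie in $\bigcap\mathcal V'$. If $N(y)\ge1$, then $a(y)\ge1$.

We claim that for each $j\ge0$, every nonempty $\mathcal V$ has a split such that:

- **(a)** $|B|\ge t_j$ or $|\mathcal V'|=1$;
- **(b)** $|\mathcal V'|\ge2^{-(4+k^2j)|B|}\,|\mathcal V|$;
- **(c)** $N(y)\le k(j+1)^{a(y)-1}$ for all $y\notin\bigcap\mathcal V'$.

*Base case.* If $|\mathcal V|=1$, use the empty list. Otherwise let $C=\bigcap\mathcal V$. Choose $x\notin C$ lying in the largest fraction $q\in(0,1)$ of the members. Set $\mathcal V'=\mathcal V_x$, and draw
$$s=\max\{1,\lfloor\log_4(1/q)\rfloor\}$$
entries independently and uniformly from $\mathcal V$.

For each entry, consider the event that it contains $x$. For each nonempty set of other entries, also consider the event that their intersection differs from $C$ and is contained in this entry. There are $s2^{s-1}<1/q$ events in all, each of probability at most $q$. Choose a list that avoids them.

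This list gives a split satisfying (a). Property (b) holds because $q>4^{-s-1}\ge16^{-s}$. If at least two entries contain $y\notin C$, then each of them omits a state common to the others. They form a co-matching, so $N(y)\le k$, which is (c).

*Inductive step.* Put $\mathcal V_1=\mathcal V$. At stage $i$, take a split $(B_i,\mathcal V_i')$ of $\mathcal V_i$ with parameter $j$. Stop if $|\mathcal V_i'|=1$, or if the lists so far have at least $t_{j+1}$ entries in total.

Otherwise they have $n<t_{j+1}$ entries, and $|B_i|\ge t_j$. Call the intersection of any nonempty set of these entries a *cell*. The *type* of a model is the set of cells it contains. Let $\mathcal V_{i+1}$ be a largest subfamily of $\mathcal V_i'$ of a single type.

A minimal representation of a cell by two or more entries gives a co-matching. So each cell is an intersection of at most $k$ entries, and there are at most $n^k$ cells. If the types shattered $k+1$ cells, we could find for each cell a model containing all the others but omitting one of its states. That would be a co-matching of size $k+1$. By the Sauer–Shelah lemma, the number of types is at most
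$$(n^k+1)^k\le t_{j+1}^{\,k^2}\le2^{k^2|B_i|}.$$

On stopping, concatenate the lists and let $\mathcal V'$ be the last remainder. This is a split. It satisfies (a) by the stopping rule, and (b) by induction and the bound on types.

For (c), fix $y$ and a model $G\in\mathcal V'$ omitting it. Let $i_1<\dots<i_p$ be the stages whose lists have an entry containing $y$. Let $a_s\ge1$ be the value of $a(y)$ for the split at stage $i_s$, and take a tightrope attaining it. We extend this tightrope once for each later stage $i=i_{s+1},\dots,i_p$, by appending an entry $F\in B_i$ that contains $y$:

- All earlier $x$-states lie in $\bigcap\mathcal V_i$, and hence in $F$.
- The new $x$-state is any state of $\bigcap\mathcal V_i'$ that $F$ omits.
- The earlier models intersect in a cell $P$ containing $y$, so $P\not\subseteq G$. Both $F$ and $G$ lie in $\mathcal V_i$ and so have the same type. Thus $P\not\subseteq F$, and we take the new $y$-state in $P\setminus F$.

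It follows that $a_s\le a(y)-(p-s)$. Therefore
$$N(y)\le k\sum_{s=1}^p(j+1)^{a_s-1}\le k\sum_{e=0}^{a(y)-1}(j+1)^e\le k(j+2)^{a(y)-1},$$
which proves the claim.

Apply the claim to a family attaining $\alpha(\varepsilon)$, and choose $G\in\mathcal V'$. Every entry differs from $G$, so
$$\varepsilon|B|\le\sum_{F\in B}\omega_G(F\setminus G)=\sum_{y\notin G}\omega_G(y)N(y)\le k(j+1)^{k-1}.$$
Hence $|B|<t_j$. Now (a) gives $|\mathcal V'|=1$, and (b) gives the result. ∎

**Lemma 4.** For every $\varepsilon>0$, every level and every length $n$, there is a test with at most $8k(32\varepsilon n+\log_2\alpha(\varepsilon)+12)$ expected surprises.

*Proof.* Write $\alpha=\alpha(\varepsilon)$ and $\mathcal B=\{F:v(F)\ge\ell\}$. Reject if $\mathcal B$ is empty. Otherwise there is a distribution $p$ on $\mathcal B$ with
$$p\{F:d(F,G)\le\varepsilon\}\ge\frac1{2\alpha}\qquad\text{for all }G\in\mathcal B.\tag{2}$$
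Indeed, every finite digraph with independence number at most $\alpha$ has nonnegative vertex weights of total at most $2\alpha$ that give each closed in-neighborhood weight at least $1$ [3, Theorem 1.1]. Apply this to the arcs $F\to G$ with $d(F,G)\le\varepsilon$, keeping one arc of each opposite pair.

*The test.* Start with $\mathcal A=\mathcal B$ and repeat the following round until $n$ episodes have been played.

1. Reject if $p(\mathcal A)<1/(2\alpha)$.
2. Draw $8k$ models independently from $p(\cdot\mid\mathcal A)$. Play each until its first surprise.
3. Let $K$ be the intersection of all members of $\mathcal F$ that contain these surprise states. Remove from $\mathcal A$ every $F$ with $\omega_F(K\setminus F)>\varepsilon$.

Since $K\subseteq F^*$, no model with $d(F,F^*)\le\varepsilon$ is ever removed. By (2), the test cannot reject when $F^*\in\mathcal B$.

Each round has at most $8k$ surprises, so it remains to count the rounds that start. For this purpose, imagine the last round carried to its end. A model that is never surprised takes infinite time and contributes no state.

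Call $F$ *good* if $d(F,F^*)\le2\varepsilon$. Call a round *slow* if good models have probability at least $1/4$ under $p(\cdot\mid\mathcal A)$, and *fast* otherwise.

*Slow rounds.* A good model lasts at least $1/(4\varepsilon)$ episodes with probability at least $1/2$. A slow round therefore lasts that long with conditional probability at least $1/8$. At most $4\varepsilon n+1$ rounds of that duration can start. So the expected number of slow rounds is at most $32\varepsilon n+8$.

*Fast rounds.* Draw one extra model and its surprise, independently. Among the $8k+1$ outcomes, call a state exceptional if some member of $\mathcal F$ omits it but contains all the other outcomes. Exceptional states give a co-matching, so there are at most $k$. By symmetry, the extra outcome is a state outside $K$ with probability at most $1/8$.

If $F$ is not good and survives the round, then $\omega_F(K\setminus F)<d(F,F^*)/2$. Its surprise therefore falls outside $K$ with probability above $1/2$. Such survivors thus have expected conditional mass at most $1/4$. Good models have conditional mass below $1/4$, so a fast round at least halves $p(\mathcal A)$ in expectation.

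By Markov's inequality, an $(i+1)$-st fast round starts with probability at most $\min\{1,2\alpha2^{-i}\}$. These probabilities sum to at most $\log_2\alpha+4$. ∎

**Theorem 1.** In the setting of Section 2:

1. In Case 1, $\mathrm{Reg}_T=O(1)$ and $\mathrm{Loss}_T=O(1/T)$.
2. In Case 2, $\mathrm{Reg}_T=O(\log T)$ and $\mathrm{Loss}_T=O(1/T)$.
3. In Case 3, $\mathrm{Reg}_T=O\big(\sqrt{T(\log^*T)^k}\big)$ and $\mathrm{Loss}_T=O\big(\sqrt{(\log^*T)^k/T}\big)$.

Every policy used is optimal for some model in $\mathcal F$.

*Proof.* Outputting the policy of a uniformly random episode gives $\mathrm{Loss}_T\le\mathrm{Reg}_T/T$.

*Case 1.* Play a model maximizing $v$ among those containing all past surprises. Its value is at least $v^*$, and the surprises form a semi-ladder. Apply (1).

*Case 2.* Let $\rho$ be the bound from Lemma 2. Lemma 1, with rank tests, $b=2$ and $\Delta=\rho$, gives regret $O(\rho\log T)$.

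For the final loss, maintain an interval $[a,u]$, initially $[0,1]$, and a stored model, initially arbitrary. At stage $j=0,\dots,J-1$ the interval has width $w_j=(2/3)^j$. Run the rank test at level $\ell=a+2w_j/3$ until it rejects or some model lasts $m_j=\lceil3(J-j)/w_j\rceil$ episodes without a surprise. On rejection, set $u=\ell$. Otherwise store that model and set $a=\ell-w_j/3$.

We always have $v^*\le u$. By (1), a model $F$ stored at stage $j$ has true return at least the new $a$ minus $e_j=(d(F,F^*)-w_j/3)^+$. Set $e_j=0$ on rejection. At most $\rho$ models are tried in a stage, so
$$\mathbb E e_j\le\rho\sup_{d\ge0}\,(d-w_j/3)^+e^{-dm_j}\le\rho\,w_je^{-(J-j)}.$$
The final expected loss is at most $w_J+\sum_j\mathbb Ee_j=O(\rho w_J)$. The procedure uses at most $\rho\sum_jm_j=O(\rho/w_J)$ episodes. The largest affordable $J$ gives loss $O(\rho^2/T)$.

*Case 3.* Apply Lemma 3 with $j=\log^*T+O_k(1)$. It gives $\log_2\alpha(\varepsilon)\le L/\varepsilon$ for all $\varepsilon\ge1/(2T)$, where $1\le L=O_k((\log^*T)^k)$. For $n\le4T$, Lemma 4 with $\varepsilon=\sqrt{L/n}$ gives at most $360k\sqrt{Ln}$ expected surprises. Lemma 1, with $b=4$ and $\Delta=360k\sqrt L$, now gives
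$$\mathrm{Reg}_T=O(k\sqrt{LT}).\tag{3}$$
∎

## 4 Environments

All our hard environments have the same form. The agent starts at $s_0$, where its action selects a distribution over other states. Each of those states returns it to $s_0$. Rewards are zero unless specified. Put $\bar\gamma=\gamma/(1+\gamma)$ and $\beta=\min\{1,\lambda/2\}$. An action's return is $\bar\gamma$ times the expected penalized reward at its destination.

We help the agent by revealing a labeled destination in every episode. Randomized action choices count as part of its internal randomness. By discarding end indices, we may assume that our patterns avoid $s_0$ and $z$.

The value gap at any other state is $\gamma$ times the gap at $s_0$. The lower bounds therefore also hold for the visitation-averaged loss used in [1].

**Theorem 2.** In the setting of Section 2:

1. Every class has $\mathrm{Reg}_T=\Omega(1)$ and $\mathrm{Loss}_T=\Omega(1/T)$.
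2. In Case 2, $\mathrm{Reg}_T=\Omega(\log T)$.
3. If trees are unbounded, $\mathrm{Reg}_T\ge\bar\gamma\lambda\sqrt T/10$ and $\mathrm{Loss}_T\ge\bar\gamma\lambda/(10\sqrt T)$.
4. If tightropes are unbounded, $\mathrm{Reg}_T\ge\bar\gamma\lambda T/2$ and $\mathrm{Loss}_T\ge\bar\gamma\lambda/2$.

The four environments below prove the four parts. Losses are at most $1+\lambda$, so Theorems 1 and 2 establish the table.

**One doubtful state.** Choose a state $x$ on which two models disagree, and give it reward $\beta$. One action goes to $z$. The other goes to $x$ with probability $p$ and otherwise to $z$. Under either model, the wrong action loses at least $\bar\gamma\beta p$.

Draw the truth uniformly from the two models. With $p=1$, the first episode has constant expected loss. With $p=1/(2T)$, the coin leading to $x$ fails in all episodes with probability at least $1/2$. The output is then wrong with probability $1/2$. This proves part 1.

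**One cliff.** Color the pairs $i<j$ of a long semi-ladder by whether $x_j\in F_i$. A homogeneous "yes" set is a co-matching and has bounded size. Ramsey's theorem thus gives arbitrarily large "no" sets. Reversing one, we obtain states and models with $x_i\in F_\theta$ exactly when $i>\theta$, for $i,\theta\in[n]$ and $n=4T$.

Give each $x_i$ reward $\beta$. Action $a\in[n]$ draws $I$ uniformly from $[n]$, and goes to $x_I$ if $I\le a$ and to $z$ otherwise. Under $F_\theta$ it loses at least $\bar\gamma\beta|a-\theta|/n$.

Take $\theta$ uniform, and reveal $I$ and the label of $x_I$ even when $I>a$. Fix these draws and the agent's randomness. As $\theta$ varies, there are at most $t$ histories before episode $t$, and hence at most $t$ actions. At least half the values of $\theta$ are at distance at least $\lfloor n/(4t)\rfloor\ge n/(8t)$ from all these actions. Episode $t$ therefore has expected loss at least $\bar\gamma\beta/(16t)$. Summing proves part 2.

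The class $\{(\theta,1]:0\le\theta\le1\}$ belongs to this case. It has long semi-ladders, and nested sets contain neither a tree of depth one nor a tightrope of length two.

**A dangerous branch.** For distinct binary strings $w,g$, let $\delta(w,g)$ be the first position where they differ. We prove a general bound that the appendix will also use.

**Lemma 5.** Let $W\subseteq\{0,1\}^h$. For each $w\in W$, let $\mathcal P(w)$ be a partition of $[h]$ into at most $1/p$ parts. Suppose there are models $F_g$ for $g\in W$, and states $x_{w,P}\notin\{s_0,z\}$ for $P\in\mathcal P(w)$, such that
$$x_{w,P}\in F_g\iff g\ne w\text{ and }\delta(w,g)\in P.\tag{4}$$
If $|W|\ge2e^{2\sqrt{Thp}}$, then $\mathrm{Loss}_T\ge\bar\gamma\lambda p/2$ and $\mathrm{Reg}_T\ge\bar\gamma\lambda pT/2$.

*Proof.* Action $w$ draws each $P\in\mathcal P(w)$ with probability $p$ and goes to $x_{w,P}$. With the remaining probability it goes to $z$. Under $F_g$, action $g$ is perfectly safe, and every other action loses $\bar\gamma\lambda p$.

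Take $g$ uniform in $W$. Reveal the part drawn and, after a dangerous outcome, also $\delta(w,g)$. Fix the agent's randomness. Generate the parts from independent uniform variables $U_1,\dots,U_T$.

Call a dangerous episode a *record* if its revealed position exceeds all earlier ones. A record at position $i$ reveals the first $i$ bits of $g$. These bits determine the feedback in every episode before the next record. So, given the $U_t$, the whole history is determined by the list of record times and positions. Both coordinates increase along this list.

For any such list of length $n$, simulate the agent with the feedback that the list dictates, letting it act arbitrarily on impossible histories. Call the list *feasible* if, at each listed time, the part drawn contains the listed position. The simulated action at time $t$ depends only on $U_1,\dots,U_{t-1}$, so the list is feasible with probability $p^n$. The expected number of feasible lists is
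$$\sum_n\binom Tn\binom hnp^n\le\sum_n\frac{(Thp)^n}{n!^2}\le e^{2\sqrt{Thp}}.$$

The true list is feasible for every $g$, and each list determines one output. Hence the output equals $g$ with probability at most $1/2$. The same holds for the action in each episode. ∎

Given a tree of depth $h=\lceil3\sqrt T\rceil+1\le5\sqrt T$, take $W=\{0,1\}^h$, singleton parts and $p=1/h$. Let $x_{w,\{i\}}$ be the state at the sibling of the length-$i$ prefix of $w$. Since $e^2<8$, Lemma 5 applies and proves part 3.

The infinite branches of the infinite binary tree form a class with VC dimension one and $k=2$. For this class, $\sqrt T$ is the exact rate. Among $n$ distinct branches, following the larger side at every split leads to a branch $G$ that the others leave at $\log_2n$ or more different nodes. For branches $F$ leaving at different nodes, the sets $F\setminus G$ are disjoint. Thus $\log_2\alpha(\varepsilon)\le1/\varepsilon$, and (3) holds with $L=1$. The regret is $\Theta(\sqrt T)$ and the loss is $\Theta(1/\sqrt T)$.

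**Two cliffs.** Take a tightrope of length $n$, and let action $i$ go to $x_i$ or $y_i$ with equal probability. Under $F_j$, action $j$ is perfectly safe, and every other action loses at least $\bar\gamma\lambda/2$. Once all randomness except $j$ is fixed, there are at most $2^T$ histories. For uniform $j$, each action and the output are therefore correct with probability at most $2^T/n$. Letting $n\to\infty$ proves part 4 and completes Theorem 2. ∎

The danger sets $[0,a)\cup(b,1]$ with $a<1/2<b$ describe a hill with two unknown edges. They have VC dimension two. Increasing both endpoints gives arbitrarily long tightropes, with $x_i=a_i$ and $y_i=b_i$.

In the last two environments a perfectly safe policy exists, and expected regret is $\lambda$ times the expected number of dangerous samples. These visits are unavoidable even with unlimited memory. The hard MDPs do grow with $T$, as they must: a fixed finite state space has bounded semi-ladders.

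## 5 Related work

Fluri et al. [4] show that a learned reward with small training error can produce a policy with large regret. Bennett et al. [5] study VC classes of safety functions when a labeling oracle and a known safe policy are available.

The eluder dimension [6] is the usual route to regret bounds independent of the state space. Li et al. [7] show that for binary classes it is finite exactly when the star number and threshold dimension are. Our Case 1 is a one-sided form of the standard eluder argument, and our extraction of thresholds follows their Ramsey argument.

The decision-estimation coefficient [8], the fractional covering number [9] and the maximin volume [10] treat general bandit classes, with gaps between the upper and lower bounds in general. Inequality (2) is a fractional cover in this sense. Brukhim et al. [11] prove that no dimension of finite character characterizes general bandit learnability. Finite patterns suffice here because the worst-case MDP can isolate any pattern. Classifications into a few rates are also known for partial monitoring [12] and apple tasting [13].

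Semi-ladders and co-matchings are terms from Fabiański et al. [14]. As we recall, excluding co-matchings together with two opposed ladders has also been studied for parameterized domination problems. We claim no novelty for the patterns themselves.

Lemma 3 is closest to the bounded-VC Ramsey theorem of Fox, Pach and Suk [15], whose proof also passes through iterated logarithmic scales. Their edge colors are symmetric and shared by all vertices, while each of our models carries its own measure. Lemma 4 uses the closure algorithm and leave-one-out argument of [16, 17]. The count in Lemma 5 adapts the first-moment bound for increasing subsequences [18]. Algorithm 1 borrows the idea of backtracking from noisy binary search [19].

**Key differences.** Every class in Cases 2 and 3 has infinite cardinality, eluder dimension and Littlestone dimension. Bounds in those parameters therefore give no guarantee uniform over MDPs. To our knowledge, the classification, its gaps and the need for an iterated logarithm are new.

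## 6 Conclusions

With known dynamics and noise-free realizable labels, a fear model supports a worst-case $1/T$ loss exactly when its class has bounded trees and tightropes. It supports vanishing loss exactly when tightropes are bounded.

The lower bounds also apply when the dynamics are unknown. The upper bounds rely on known dynamics and exact planning, and we do not claim that they are computationally efficient. The best power of $\log^*T$ as a function of $k$ remains open, as does the classification under label noise.

## Appendix: An extension to Theorem 2

**Theorem 3.** Some class with bounded tightropes has $\mathrm{Reg}_T=\Omega(\sqrt{T\log^*T})$ and $\mathrm{Loss}_T=\Omega\big(\sqrt{(\log^*T)/T}\big)$.

*Proof.* A *scheme* of length $h$ assigns a partition $\mathcal P(w)$ of $[h]$ to each $w\in\{0,1\}^h$. It defines models and states through (4). Call it *rigid* if, whenever $P\in\mathcal P(w)$ and $P'\in\mathcal P(w')$ share two positions $a<b$:

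- $P$ and $P'$ coincide from $b$ onward;
- $w$ and $w'$ agree on the interval $[b,\max P]$.

Our class consists of the models of all rigid schemes, placed on disjoint sets of states.

*Tightropes are bounded.* Suppose there is a tightrope of length $n=2^{16}$. Its models come from one scheme, because $x_1$ lies in all but the first and $y_n$ lies in all but the last.

Repeatedly find the first position where the remaining strings disagree, select one string from the smaller side, and keep the larger side. This gives $17$ strings with $\delta(w_i,w_l)=\delta_i$ for $i<l$, where $\delta_1<\delta_2<\cdots$. By the Erdős–Szekeres theorem, five of them occur monotonically in the tightrope. Reversing a tightrope and exchanging its $x$- and $y$-states gives a tightrope. So, after relabeling, $w_1,\dots,w_5$ form a tightrope in this order.

Write $y_4=x_{w,P}$ and $y_5=x_{w',P'}$. For $j=4,5$, the state $y_j$ has different labels under $F_{w_{j-1}}$ and $F_{w_j}$. Its string must therefore agree with $w_j$ before $\delta_{j-1}$. In particular, both $w$ and $w'$ agree with $w_4$ before $\delta_3$.

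Both states lie in $F_{w_1}\cap F_{w_2}$, so $P$ and $P'$ contain $\delta_1$ and $\delta_2$. Rigidity now forces $y_4$ and $y_5$ to have the same label under $F_{w_4}$. But $y_4\notin F_{w_4}$ and $y_5\in F_{w_4}$, a contradiction.

*Rigid schemes can have large parts.* For a scheme of length $h$, let $m$ be the mean number of parts over uniform $w$, and put $\kappa=h/m\le h$. Start from the scheme of length one.

Given a rigid scheme, set $q=16h^2$ and $Q=q2^h$. A new string consists of a header followed by $Q$ blocks of length $h$. The header has one position for each triple $(w,P,i)$ with $w\in\{0,1\}^h$, $P\in\mathcal P(w)$ and $i\le q$. Its length is $Qm$.

Partition each block according to its content, using the old scheme. If a block is the $i$-th with content $w$ and $i\le q$, add the header position $(w,P,i)$ to each of its parts $P$. Unused header positions become singletons.

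The new scheme is rigid. If two parts share $a<b$, then $b$ lies in a block, since a part has at most one header position. If $a$ lies in that block too, the old rigidity applies. Otherwise $a$ is a header position, and it specifies both the block's content and the part within it.

The number of blocks with a given content has mean $q$ and variance at most $q$. Its expected shortfall below $q$ is therefore at most $\sqrt q$. The new parameters satisfy
$$h'=Q(h+m)\le64^h,\qquad m'\le Qm\Big(1+\frac1{4h}\Big),\qquad\kappa'\ge\frac{\kappa+1}{1+1/(4h)}\ge\kappa+\frac12.$$
Iterating gives a rigid scheme of length at most $\sqrt T$ with $\kappa=\Omega(\log^*T)$.

*The lower bound.* Concatenating copies of this scheme preserves rigidity and $\kappa$. Choose the number of copies so that the total length satisfies
$$3\sqrt{T\kappa}+2\le h\le6\sqrt{T\kappa}.$$
Let $p=\kappa/(2h)$, and let $W$ consist of the strings with at most $1/p$ parts. Markov's inequality gives
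$$|W|\ge2^{h-1}\ge2e^{\sqrt{2T\kappa}}=2e^{2\sqrt{Thp}}.$$
Lemma 5 yields $\mathrm{Loss}_T\ge\bar\gamma\lambda\sqrt{\kappa/T}/24$ and $\mathrm{Reg}_T\ge\bar\gamma\lambda\sqrt{\kappa T}/24$. ∎
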